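# SHARP REGRET OF UNIVERSAL DENOISING IN GAUSSIAN, POISSON AND SPECKLE NOISE UNDER NON-POLYNOMIAL POWER LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how fast a universal denoiser of a bounded individual sequence can approach the best sliding-window denoiser when the memoryless channel is known. We treat Gaussian noise, Poisson noise with positive intensities, and gamma noise of shape at least one, which covers Rayleigh speckle. For the loss $|x-\hat x|^p$, with $p>0$ not an even integer, and windows of length $o(\log n)$, the minimax excess loss is shown to be $(\kappa+o(1))r_n^p$. The scale $r_n$ is explicit. It has order $\log\log n/\log n$ for the first two channels and $1/\log n$ for the third. The constant $\kappa\in(0,\infty)$ is the value of an extremal problem that involves only the loss, and it is also optimal in the almost sure sense. These results follow from single-letter upper and lower bounds for general smooth channels and bounded lower semicontinuous losses. No claim of computational efficiency is made.

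*Index Terms*—Universal denoising, minimax regret, sliding-window denoiser, Hellinger modulus, moment matching, speckle noise.

## I. INTRODUCTION

Image noise is often non-additive, and squared error is only one of the distortion measures in use. Sivaramakrishnan and Weissman [1], [2] addressed both points by extending the universal denoisers of [3], [4] to continuous amplitudes. Their theorem states that, for every bounded clean sequence, the excess loss over the best sliding-window rule has a nonpositive upper limit almost surely. The long version [2] gives deviation bounds and allows slowly growing windows, for example of length of order $\log\log n$. The theorem leaves open how small the excess loss can be made. For finite alphabets and fixed windows the optimal order is $n^{-1/2}$ [5].

For continuous amplitudes, the sharp results known to us concern rules without context, as in Robbins' compound and empirical Bayes problems [6]. Under squared error, the regret for Gaussian and Poisson observations is nearly parametric [7], [8], [9]. Closest to our question, Kang, Polyanskiy and Teh [10] consider squared-error estimation of a Hölder function of the clean symbol in these two models. They determine the worst-case regret up to constant factors, and it is a power of $\log\log n/\log n$. Xie [11] finds logarithmic minimax rates for posterior quantiles in Gaussian noise.

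In this paper we replace the qualitative conclusion of [1] by an optimal rate with its exact constant, for non-polynomial power losses and three standard noise models (Theorem 2). For example, take Gaussian noise, absolute error, signals in $[a,b]$ and windows of length $o(\log n)$. Then one sequence of denoisers satisfies
$$\limsup_{n\to\infty}\frac{\log n}{\log\log n}\,(\text{excess loss})\le\kappa\,\frac{b-a}{2}\quad\text{a.s.}$$
for every signal, and no sequence of denoisers achieves a smaller constant. To our knowledge the exact asymptotics are new even without context. Theorem 1 reduces the problem to a single-letter quantity for all smooth channels. Smoothness is a stronger assumption than those of [1], [2]; it excludes Laplace and uniform noise, for instance.

Several ideas are borrowed. The use of a Hellinger modulus is due to Donoho and Liu [12], and its duality with bias and variance is developed in [13]. Moment matching gives lower bounds for nonsmooth functionals in [14], and an exact constant for the mean absolute value of normal means in [15]. Our estimation step combines soft covering [16] with Yatracos' minimum distance method [17]. A minimax response replaces the Bayes response in [18], where the channel is uncertain.

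## II. PROBLEM SETTING AND NOTATION

The clean signal $\mathbf x=(x_1,x_2,\dots)$ is deterministic, with components in $[a,b]$. The outputs $Y_i$ are independent with densities $f(\cdot|x_i)$. The output alphabet $\mathcal Y$ is an interval with Lebesgue measure, or the nonnegative integers with counting measure. We assume that $f$ is positive and jointly continuous. We write $E_x$ for expectation under $f(\cdot|x)$, and $f_\mu=\int f(\cdot|x)\mu(dx)$. The channel is called *smooth* if the following conditions hold.

* **C1.** There are an input distribution $F_0$ and a constant $M$ such that $f(y|x)\le Mq(y)$, where $q=f_{F_0}$.
* **C2.** The map $x\mapsto f(\cdot|x)/q$ from $[a,b]$ to $L^2(q)$ is infinitely differentiable.

Examples are the channels of Section V and additive Cauchy or logistic noise. The norm of $L^2(q)$ is written $\|\cdot\|_q$, so that $\int|g|\le\|g/q\|_q$. The total variation norm of a measure is $\|\mu\|$. The capacity, in nats, is
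$$C=\inf_{q'}\sup_xD\big(f(\cdot|x)\,\|\,q'\big)\le\log M,$$
where $q'$ ranges over probability densities.

The loss $\Lambda:[a,b]^2\to[0,\Lambda_{\max}]$ is lower semicontinuous. An $n$-block denoiser $\hat X^n$, which may be randomized, incurs the loss
$$L=\frac1n\sum_{i=1}^n\Lambda\big(x_i,\hat X^n(Y^n)[i]\big).$$
As in [2], the benchmark is the least expected loss of a sliding-window rule tuned to $x^n$:
$$D_k(x^n)=\inf_g\frac1{n-2k}\sum_{i=k+1}^{n-k}E\Lambda\big(x_i,g(Y_{i-k}^{i+k})\big).$$
The minimax regret is
$$R_{n,k}=\inf_{\hat X^n}\sup_{x^n}\,[EL-D_k(x^n)].$$
Throughout, $k=k_n$ satisfies
$$\gamma:=\limsup_n\frac{2k_n}{\log n}<\infty,\qquad\gamma C<1.\tag{1}$$

For a finite positive measure $\mu$ and an input distribution $F$, put
$$U(\mu)=\min_t\int\Lambda(x,t)\,\mu(dx),\qquad B(F)=\int U\big(f(y|\cdot)F\big)\,dy.$$
Thus $B(F)$ is the Bayes risk for one symbol. It is attained by a Borel rule, by measurable selection, and $|B(F)-B(F')|\le\Lambda_{\max}\|F-F'\|$.

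A *family* $\mathcal F=(\lambda_l,F_l)_{l\ge1}$ is a finite list of measures with probability weights $\lambda_l$. It has $|\mathcal F|$ members, and its mixture is $\bar F=\sum_l\lambda_lF_l$. Its *gap* is
$$G_B(\mathcal F)=B(\bar F)-\sum_l\lambda_lB(F_l),$$
and $G_U$ is defined in the same way from $U$. Our single-letter quantity is the following supremum over families of input distributions:
$$\rho(\varepsilon)=\sup\Big\{G_B(\mathcal F):\ \big\|\sqrt{f_{F_l}}-\sqrt{f_{F_{l'}}}\big\|_2\le\varepsilon\text{ for all }l,l'\Big\}.\tag{2}$$

The letter $c$ denotes positive constants that may change from line to line. They never depend on $n$ or on the clean signal. Estimates involving $n$ are asserted for all large $n$, uniformly in the signal.

## III. CONSTRUCTION OF UNIVERSAL DENOISER

In each context we estimate as many generalized moments of the clean symbol as the noise permits. We then use a rule that is good for every input distribution consistent with those moments.

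Let the channel be smooth. Fix $0<\eta<(1-\gamma C)/6$ and set
$$N=\lceil n^{\gamma C+\eta}\rceil,\qquad V=n^{1-\gamma C-4\eta},\qquad\varepsilon_n=n^{-(1-\gamma C)/2+3\eta}.$$
By C2, the Chebyshev coefficients of $x\mapsto f(\cdot|x)/q$ decay faster than every power. Hence there is a subspace $\mathcal H\subset L^2(q)$ of dimension $J=n^{o(1)}$ that comes within $1/n$ of every $f(\cdot|x)/q$. Give $\mathcal H$ the norm
$$\max\Big\{\sup_x|E_xh|,\ V^{-1/2}\|h\|_q\Big\}.\tag{3}$$
By Auerbach's lemma, $\mathcal H$ has a basis $h_1,\dots,h_J$ of unit vectors whose coordinate functionals also have norm one. Put $h_0=1$ and $T_j(x)=E_xh_j$. Then
$$|T_j|\le1,\qquad E_xh_j^2\le MV.\tag{4}$$
We call $(\int T_j\,dF)_{1\le j\le J}$ the *moment vector* of $F$.

### III-A. Density Estimation

The context of position $i$ is $Z_i=(Y_{i-k}^{i-1},Y_{i+1}^{i+k})$. For a clean window $v=(v_{-k},\dots,v_k)$, the context has density $f(z|v)=\prod_{r\ne0}f(z_r|v_r)$. For a distribution $P$ on clean windows, define
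$$f_{P,j}(z)=\int T_j(v_0)f(z|v)\,P(dv),\qquad\Delta(P,P')=\max_{0\le j\le J}\int|f_{P,j}-f_{P',j}|\,dz.$$
When $k=0$ the context space is a single point.

Let $P^*$ be the empirical distribution of the $n-2k$ windows of $x^n$. Fix a grid of $n+1$ equally spaced points spanning $[a,b]$. Let $\mathcal P_n$ consist of the empirical distributions of $N$ windows with entries in the grid, so that
$$\log|\mathcal P_n|\le n^{\gamma C+\eta+o(1)}.\tag{5}$$
Let $\mathcal A$ consist of the sets $\{f_{P,j}>f_{P',j}\}$ with $P,P'\in\mathcal P_n$ and $0\le j\le J$. Define
$$\hat I_j(A)=\frac1{n-2k}\sum_{i=k+1}^{n-k}\mathbf 1\{Z_i\in A\}\,h_j(Y_i)\,\mathbf 1\{|h_j(Y_i)|\le Vn^\eta\},$$
$$\hat P=\arg\min_{P\in\mathcal P_n}\ \max_{0\le j\le J,\ A\in\mathcal A}\Big|\hat I_j(A)-\int_Af_{P,j}\Big|.\tag{6}$$

**Lemma 1.** There is $c_0>0$ such that $\Delta(\hat P,P^*)\le n^{-c_0}$ with probability at least $1-\exp(-n^{c_0})$.

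### III-B. Channel Inverse

The moment vector does not determine the input distribution. The next lemma bounds the cost of the remaining ambiguity.

**Lemma 2.** Let $\mathcal N$ be a nonempty set of input distributions whose moment vectors differ by at most $\delta\le1/J$ in each coordinate. There is a randomized symbol-by-symbol rule whose expected loss under every $F\in\mathcal N$ is at most
$$B(F)+\rho(\varepsilon_n)+O(J\delta+n^{-\eta}).$$

If $\Lambda$ is convex in its second argument, replacing the output by its conditional mean makes this rule deterministic without increasing its loss. Both lemmas are proved in Appendix A.

### III-C. The $(2k+1)$-Window Denoiser

Set $\delta=n^{-c_0/2}$. For each $P\in\mathcal P_n$, define a sliding-window rule $g_P$ as follows. In context $z$, round the vector
$$\big(f_{P,j}(z)/f_{P,0}(z)\big)_{1\le j\le J}\tag{7}$$
down to multiples of $\delta$. Let $\mathcal N$ be the set of input distributions whose moment vectors lie within $3\delta$ of the rounded vector in each coordinate. Apply the rule of Lemma 2 for $\mathcal N$, with $6\delta$ in place of $\delta$, to the center symbol.

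The set $\mathcal N$ is nonempty, because (7) is the moment vector of the clean center symbol given $z$ under $P$. Only finitely many sets $\mathcal N$ arise, so $g_P$ is measurable. The denoiser applies $g_{\hat P}$ at positions $k+1,\dots,n-k$ and outputs $a$ elsewhere.

## IV. ASYMPTOTIC OPTIMALITY

**Theorem 1.** Let the channel be smooth, let the loss be bounded and lower semicontinuous, and assume (1). For each $0<\eta<(1-\gamma C)/6$ there is $c>0$ such that, for all large $n$,
$$\rho\big(n^{-1/2-\eta}\big)-n^{-c}\ \le\ R_{n,k_n}\ \le\ \rho\big(n^{-(1-\gamma C)/2+3\eta}\big)+n^{-c}.\tag{8}$$
Moreover, for the denoiser of Section III and every $x^n$, the excess loss $L-D_{k_n}(x^n)$ is at most the right side of (8) with probability at least $1-\exp(-n^c)$.

The proof is in Appendix B. For $k_n=o(\log n)$, both arguments of $\rho$ have exponents arbitrarily close to $-1/2$.

Theorem 1 contains the conclusion of [1] for smooth channels when the loss is continuous and $F\mapsto f_F$ is one-to-one. In that case, compactness shows that inputs with close output distributions are uniformly close in the weak topology. The functions $x\mapsto E_x\Lambda(x,g(Y))$ are equicontinuous as $g$ varies. Hence $\rho(\varepsilon)\to0$, and the Borel–Cantelli lemma applies.

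## V. APPLICATION TO GAUSSIAN, POISSON AND SPECKLE NOISE

We now evaluate (8) for three channels.

* **Gaussian:** $Y\sim N(x,\sigma^2)$, with $\sigma>0$ fixed.
* **Poisson:** $Y$ is Poisson with mean $x$, and $a>0$.
* **Gamma:** $Y$ has a gamma distribution with fixed shape $s\ge1$ and rate $\theta(x)$. The function $\theta$ is positive and real analytic near $[a,b]$, and $\theta'\ne0$ on $[a,b]$.

For $a>0$, the third model includes $s$-look speckle, with $\theta(x)=s/x$. It also includes Rayleigh noise of scale $x$, the type of noise used in the experiments of [1]: half the squared output has $s=1$ and $\theta(x)=x^{-2}$.

For the Gaussian and Poisson channels, put
$$r_n=\frac{b-a}2\cdot\frac{\log\log n}{\log n}.\tag{9}$$
For the gamma channel, let $[\alpha,\beta]$ be the range of $\theta$ on $[a,b]$. Let $\mathbf K(\omega)=\int_0^{\pi/2}(1-\omega^2\sin^2t)^{-1/2}dt$, and put
$$r_n=\frac{4\,\mathbf K\big(\frac{\alpha}{2\beta-\alpha}\big)}{(2\beta-\alpha)\log n}\ \max_{x\in[a,b]}\frac{\sqrt{\theta(\theta-\alpha)(\beta-\theta)(\theta+\beta-\alpha)}}{|\theta'|},\tag{10}$$
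where $\theta$ and $\theta'$ are evaluated at $x$.

A *power loss* of degree $p>0$ is $\Lambda(x,t)=\psi(x-t)$, where
$$\psi(u)=\psi_+u^p\ \ (u\ge0),\qquad\psi(u)=\psi_-|u|^p\ \ (u<0),\qquad\psi_\pm>0.$$
This class contains the $L^p$ losses and the quantile losses. For such a loss, define $U$ for measures on $\mathbb R$ by minimizing over $t\in\mathbb R$. This agrees with the earlier definition for measures on $[a,b]$. Let
$$\kappa=\sup G_U(\mathcal F),\tag{11}$$
where the supremum is over families of probability distributions on $\mathbb R$ that have finite $p$-th absolute moments and whose characteristic functions coincide on $[-1,1]$. The constant $\kappa$ does not depend on the channel, the interval or the window.

**Theorem 2.** Let the channel be one of the three above, and assume (1).

(a) Let $\Lambda$ be a power loss of degree $p$. Then $\kappa<\infty$, and $\kappa>0$ unless $p$ is an even integer and $\psi_+=\psi_-$. If $k_n=o(\log n)$, then
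$$R_{n,k_n}=(\kappa+o(1))\,r_n^p.\tag{12}$$
In this case there is a sequence of denoisers, deterministic when $p\ge1$, such that for every $\mathbf x\in[a,b]^\infty$,
$$\limsup_{n\to\infty}r_n^{-p}\,[L-D_{k_n}(x^n)]\le\kappa\quad\text{a.s.}\tag{13}$$
For every sequence of denoisers, there is an $\mathbf x$ for which the upper limit in (13) is at least $\kappa$ almost surely.

(b) If $\gamma>0$, the lower bounds in (a) remain valid, and the upper bounds hold with $\kappa$ replaced by $\kappa(1-\gamma C)^{-p}$.

(c) If $\Lambda(x,t)$ is Lipschitz in $x$, uniformly in $t$, then $R_{n,k_n}\le O(r_n)$. If $\Lambda$ is a polynomial, then $R_{n,k_n}\le n^{-c}$ for some $c>0$ and all large $n$. In both cases the excess loss of the denoiser of Section III eventually satisfies a bound of the same form almost surely, for every $\mathbf x$.

Part (c) covers the Lipschitz losses considered in [2]. By (a), absolute error shows that the order $r_n$ cannot be improved over that class. The proof occupies Appendices C–E.

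## VI. CONCLUSION

For non-polynomial power losses on the three channels, the minimax regret factors into a constant of the loss and a power of the resolution of the channel. Contexts of length $o(\log n)$ cost nothing to first order, and longer contexts satisfying (1) cost at most a constant factor. We have not found a closed form for $\kappa$, the exact constant when $\gamma>0$, or the exact rate for polynomial losses. The search in (6) is exhaustive, and attaining (13) efficiently remains open.

## APPENDIX A. PROOFS OF LEMMAS 1 AND 2

*Proof of Lemma 1.* We first approximate $P^*$ by a member of $\mathcal P_n$. Put $\tau_0=\gamma C+\eta/2$, and choose $C'>C$ with $\gamma C'<\tau_0$. Take a density $q'$ with $\sup_xD(f(\cdot|x)\|q')<C'$. After mixing in a small multiple of $q$, we may also assume that $r=f(\cdot|x)/q'$ is uniformly bounded. Then
$$E_x[\max(1,r)\log^2r]=\int q'\,r\max(1,r)\log^2r$$
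is uniformly bounded. Taylor's formula therefore gives a $t\in(0,1)$ such that $E_xr^t\le e^{tC'}$ for all $x$. Write $q'(z)$ for the product density on contexts. By Markov's inequality, for every clean window $v$,
$$\Pr\nolimits_v\{f(Z|v)>n^{\tau_0}q'(Z)\}\le e^{2ktC'}n^{-t\tau_0}\le n^{-c}.\tag{14}$$

Draw $N$ windows independently from $P^*$, and let $P'$ be their empirical distribution. Split $f(z|v)$ into the part where $f(z|v)\le n^{\tau_0}q'(z)$ and the remainder. The first part contributes to $f_{P',j}(z)$ an average with variance at most $n^{\tau_0}q'(z)f_{P^*,0}(z)/N$. By Cauchy–Schwarz, its expected $L^1$ error is at most $(n^{\tau_0}/N)^{1/2}\le n^{-\eta/4}$. By (14), the expected $L^1$ error of the remainder is at most $2n^{-c}$.

Summing over the $n^{o(1)}$ values of $j$ shows that some realization has $\Delta(P',P^*)\le n^{-c}$. By C2, $T_j$ has Lipschitz constant $O(\sqrt V)$, and $x\mapsto f(\cdot|x)$ is Lipschitz in $L^1$. Rounding to the grid therefore costs $O((\sqrt V+k)/n)$. This gives $\tilde P\in\mathcal P_n$ with $\Delta(\tilde P,P^*)\le n^{-c}$.

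Without truncation, $\hat I_j(A)$ has mean $\int_Af_{P^*,j}$. By (4), truncation changes the mean by at most $Mn^{-\eta}$. Split the positions into residue classes modulo $2k+1$. Within a class the summands are independent, are bounded by $Vn^\eta$, and have variance at most $MV$. Bernstein's inequality, applied to each class, gives
$$\Pr\{|\hat I_j(A)-E\hat I_j(A)|>n^{-\eta}\}\le2(2k+1)\exp\Big(-\frac{c\,n^{1-2\eta}}{(2k+1)V}\Big)=\exp\big(-n^{\gamma C+2\eta-o(1)}\big).$$
By (5), a union bound over $j$ and $A$ has failure probability at most $\exp(-n^c)$.

Outside this event, the criterion (6) at $\tilde P$ is at most $e_n=(M+1)n^{-\eta}+\Delta(\tilde P,P^*)$. The same is then true at $\hat P$. The class $\mathcal A$ contains the sets on which $f_{\hat P,j}-f_{\tilde P,j}$ is positive and negative, so $\Delta(\hat P,\tilde P)\le4e_n$. The triangle inequality completes the proof. ∎

*Proof of Lemma 2.* We first bound the gap of an arbitrary family $(\lambda_l,F_l)$ drawn from $\mathcal N$.

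Under the norm (3), the map $h\mapsto(x\mapsto E_xh,\ V^{-1/2}h)$ embeds $\mathcal H$ isometrically in $C[a,b]\times L^2(q)$ with the maximum norm. By the Hahn–Banach and Riesz theorems, the $j$-th coordinate functional has the form
$$h\mapsto\int E_xh\,\zeta_j(dx)+V^{-1/2}\langle w_j,h\rangle_q,\qquad\|\zeta_j\|+\|w_j\|_q=1.\tag{15}$$
Let $d_{lj}=\int T_j\,d(F_l-F_1)$, so that $|d_{lj}|\le\delta$, and define
$$\nu_l=F_l+\sum_{j=1}^J\big(\delta|\zeta_j|-d_{lj}\zeta_j\big)+n^{-\eta}F_0.$$
The measure $\nu_l-F_l$ dominates $n^{-\eta}F_0$ and has mass at most $2J\delta+n^{-\eta}$. Expanding $h\in\mathcal H$ in the basis and using (15), we obtain
$$\Big\langle h,\frac{f_{\nu_l}-f_{\nu_1}}q\Big\rangle_q=\int E_xh\,(\nu_l-\nu_1)(dx)=V^{-1/2}\sum_jd_{lj}\langle w_j,h\rangle_q.$$
Thus the projection of $(f_{\nu_l}-f_{\nu_1})/q$ on $\mathcal H$ has norm at most $V^{-1/2}$. Its orthogonal component has norm at most $\|\nu_l-\nu_1\|/n\le3/n$. Since $f_{\nu_l}\ge n^{-\eta}q$,
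$$\big\|\sqrt{f_{\nu_l}}-\sqrt{f_{\nu_1}}\big\|_2\le4n^{\eta/2}V^{-1/2}\le\varepsilon_n/2.$$

Normalizing $\nu_l$ projects $\sqrt{f_{\nu_l}}$ onto the unit ball of $L^2$, which does not increase distances. The normalized family is therefore admissible for $\rho(\varepsilon_n)$. Its members are within $O(J\delta+n^{-\eta})$ of the $F_l$ in total variation. Hence the original family satisfies
$$G_B\le\rho(\varepsilon_n)+O(J\delta+n^{-\eta}).\tag{16}$$

Now identify randomized rules with probability measures on $\mathcal Y\times[a,b]$ whose first marginal is $q(y)dy$. These measures form a weakly compact convex set. The expected loss under $F$ is the integral of
$$(y,t)\mapsto q(y)^{-1}\int\Lambda(x,t)f(y|x)F(dx).$$
This function is bounded and lower semicontinuous, so the expected loss is affine and lower semicontinuous in the rule.

Fan's minimax theorem [19] permits the interchange of minimum and supremum for a payoff that is affine in each of two convex strategy sets, provided the minimizer's set is compact and the payoff is lower semicontinuous on it. Let the maximizer choose finitely supported weights on $\mathcal N$, and let the payoff be the average excess of the expected loss over $B(F)$. For fixed weights, the minimum is the gap of that family. Thus (16) proves the lemma. ∎

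## APPENDIX B. PROOF OF THEOREM 1

*Upper bound.* Let $F_z^*$ be the conditional distribution of the clean center symbol given the context $z$, under $P^*$. Since the channel is memoryless,
$$D_k(x^n)=\int B(F_z^*)f_{P^*,0}(z)\,dz.$$
Fix $P\in\mathcal P_n$ with $\Delta(P,P^*)\le n^{-c_0}=\delta^2$. By Markov's inequality,
$$\sum_{j=0}^J|f_{P,j}(z)-f_{P^*,j}(z)|\le\delta f_{P^*,0}(z)$$
outside a set of contexts of $f_{P^*,0}$-probability at most $(J+1)\delta$.

Where this inequality holds, (7) is within $2\delta$ of the moment vector of $F_z^*$, because the entries of (7) lie in $[-1,1]$. Hence $F_z^*$ belongs to the set $\mathcal N$ used by $g_P$. By Lemma 2, the expected average loss of the fixed rule $g_P$ is at most
$$D_k(x^n)+\rho(\varepsilon_n)+O(J\delta+n^{-\eta}).$$

Implement all the rules $g_P$ using the same independent uniform variables, one for each position. Apply Hoeffding's inequality on each residue class modulo $2k+1$. The realized average loss of a fixed $g_P$ exceeds its mean by more than $n^{-\eta}$ with probability at most $\exp(-n^{1-2\eta-o(1)})$. Since $1-2\eta>\gamma C+\eta$, the bound (5) allows a union bound over $\mathcal P_n$, which covers the data-dependent choice $\hat P$.

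The boundary positions contribute $O(k/n)$. Lemma 1 now gives the high-probability statement, and boundedness of the loss gives the upper bound in (8).

*Lower bound.* This follows from part (i) of the next lemma, because a supremum over $x^n$ dominates any average. Part (ii) is used in Appendix E.

**Lemma 3.** Let $\mathcal F$ be admissible for $\rho(\varepsilon)$, where $\varepsilon=n^{-1/2-\eta}$, and let $k\le n/4$. Under $\Pr_l$, let $X_1,\dots,X_n$ be i.i.d. with distribution $F_l$. Then every denoiser satisfies

(i) $\sum_l\lambda_lE_l[L-D_k(X^n)]\ge G_B(\mathcal F)-3\Lambda_{\max}n^{-\eta}$;

(ii) $\sum_l\Pr_l\{L-D_k(X^n)\ge G_B(\mathcal F)-4n^{-1/3}\}\ge1-|\mathcal F|\,o(1)$.

The term $o(1)$ is uniform over denoisers.

*Proof.* Squared Hellinger distance is subadditive over products. The laws of $Y^n$ under any two of the $\Pr_l$ therefore differ by at most $\sqrt n\,\varepsilon=n^{-\eta}$ on every event. Let $F_l(\cdot|y)$ be the posterior of one symbol, and put
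$$L_l=\frac1n\sum_i\int\Lambda\big(x,\hat X^n(Y^n)[i]\big)F_l(dx|Y_i),\qquad\Psi(y)=U\Big(\sum_l\lambda_lF_l(\cdot|y)\Big).$$
We have $f(y|\cdot)\bar F=\sum_l\lambda_lf_{F_l}(y)F_l(\cdot|y)$ and $\|f_{F_l}-f_{F_1}\|_1\le2\varepsilon$. Consequently,
$$\sum_l\lambda_lL_l\ge\frac1n\sum_i\Psi(Y_i),\qquad E_1\Psi(Y_1)\ge B(\bar F)-2\Lambda_{\max}\varepsilon.\tag{17}$$
Also, $E_lL=E_lL_l\ge E_1L_l-\Lambda_{\max}n^{-\eta}$. The Bayes rule for $F_l$ is a sliding-window rule, so $E_lD_k\le B(F_l)$. Together these prove (i).

By (17) and Hoeffding's inequality, with $\Pr_1$-probability $1-o(1)$ at least one of the events
$$\mathcal E_l=\{L_l-B(F_l)\ge G_B(\mathcal F)-2n^{-1/3}\}$$
occurs. These events depend only on $Y^n$ and the denoiser's randomization. Hence $\sum_l\Pr_l(\mathcal E_l)\ge1-|\mathcal F|\,o(1)$.

Under $\Pr_l$, the $X_i$ are conditionally independent given $Y^n$ and the randomization. Thus $L\ge L_l-n^{-1/3}$ with probability $1-o(1)$. Hoeffding's inequality, applied to the conditional risks at $X_i$ of the Bayes rule for $F_l$, also gives $D_k\le B(F_l)+n^{-1/3}$ with probability $1-o(1)$. This proves (ii). ∎

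## APPENDIX C. A PERIODIC COORDINATE FOR EACH CHANNEL

**Lemma 4.** The channels of Section V are smooth. For each there is an even, $2\pi$-periodic, real analytic function $\varphi$ that maps $[0,\pi]$ bijectively onto $[a,b]$ and has the properties below. Here $\Phi(m)=\frac12m\log m$ for the Gaussian and Poisson channels, and $\Phi(m)=\tau m$, with a constant $\tau>0$, for the gamma channel.

(i) For each $j\ge0$ there is a statistic $g_j$ with $E_{\varphi(u)}g_j=\cos ju$. The numbers $V_j=\sup_xE_xg_j^2$ are finite, and $V_j\le e^{(2+o(1))\Phi(j)}$ as $j\to\infty$.

(ii) In the expansion $f(y|\varphi(u))=\sum_{j\in\mathbb Z}Q_j(y)e^{\mathrm iju}$, we have $\|Q_j/q\|_q\le e^{-(1+o(1))\Phi(|j|)}$ as $|j|\to\infty$.

(iii) Let $S=\max|\varphi'|$, and let $m(\varepsilon)$ solve $\Phi(m)=\log(1/\varepsilon)$. Then $S/m(n^{-\vartheta/2})\sim r_n/\vartheta$ for each fixed $\vartheta>0$.

*Proof.* Each channel is an exponential family in $y$ whose natural parameter is monotone in $x$. Hence C1 holds with $F_0=(\delta_a+\delta_b)/2$. Every $x$-derivative of $f$ is $f$ times a polynomial in $y$ with bounded coefficients, and $q$ has all moments. This gives C2.

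*Gaussian and Poisson channels.* Take $\varphi(u)=\frac{a+b}2+\frac{b-a}2\cos u$. The monomial $x^i$ has the unbiased estimators $\sigma^i\mathrm{He}_i(Y/\sigma)$ and $Y(Y-1)\cdots(Y-i+1)$, respectively, where $\mathrm{He}_i$ is the monic Hermite polynomial. Their second moments are
$$\sum_{r=0}^i\binom ir^2r!\,\sigma^{2r}x^{2i-2r}\qquad\text{and}\qquad\sum_{r=0}^i\binom ir^2r!\,x^{2i-r}.$$
Both are at most $i!\,e^{O(i)}$. The function $\cos ju$ is a polynomial of degree $j$ in $\varphi(u)$, with coefficients of size $e^{O(j)}$. This proves (i).

For complex $\zeta$, direct calculation gives
$$\int\frac{|f(y|\zeta)|^2}{f(y|b)}\,dy=e^{|\zeta-b|^2/\sigma^2}\quad\text{and}\quad e^{|\zeta-b|^2/b},$$
respectively. Shift the integral defining $Q_j$ to the line $|\operatorname{Im}u|=\frac12\log|j|$ on which $e^{-\mathrm iju}$ is small. On this line $|\varphi|=O(\sqrt{|j|})$. Minkowski's inequality gives $\|Q_j/q\|_q\le\exp(-\frac12|j|\log|j|+O(|j|))$, which is (ii). Finally, $S=(b-a)/2$ and $m(n^{-\vartheta/2})\sim\vartheta\log n/\log\log n$, which gives (iii).

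*Gamma channel.* Put $\omega=\alpha/(2\beta-\alpha)$, $K_1=\mathbf K(\sqrt{1-\omega^2})$ and $K_2=\mathbf K(\omega)$. We use the following classical properties of the Jacobi function $\operatorname{dn}$ of modulus $\sqrt{1-\omega^2}$ [20, Ch. XXII]:

* It decreases from $1$ to $\omega$ on $[0,K_1]$, and $(\operatorname{dn}')^2=(1-\operatorname{dn}^2)(\operatorname{dn}^2-\omega^2)$.
* It maps the strip $|\operatorname{Im}v|<K_2$ holomorphically onto the right half-plane.
* Two points of this strip have the same image exactly when they agree up to sign modulo $2K_1$.

Define
$$\Theta(u)=\frac\alpha2+\Big(\beta-\frac\alpha2\Big)\operatorname{dn}\frac{K_1u}\pi,\qquad\varphi=\theta^{-1}\circ\Theta,\qquad\tau=\frac{\pi K_2}{K_1}.$$
The differential equation gives, for real $u$,
$$|\Theta'|=\frac{2K_1}{\pi(2\beta-\alpha)}\sqrt{\Theta(\Theta-\alpha)(\beta-\Theta)(\Theta+\beta-\alpha)}.$$
Thus (10) equals $2\tau S/\log n$, which proves (iii).

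Let $p_\zeta(y)=\zeta^sy^{s-1}e^{-\zeta y}/\Gamma(s)$. For $\operatorname{Re}\zeta>\alpha/2$,
$$\int\frac{|p_\zeta|^2}{p_\alpha}=\frac{|\zeta|^{2s}}{\alpha^s(2\operatorname{Re}\zeta-\alpha)^s}.$$
Since $f(\cdot|\varphi(u))=p_{\Theta(u)}$, shifting the contour to any height smaller than $\tau$ proves (ii).

By the properties listed above, $\Theta(u)$ is a one-to-one holomorphic function of $\cos u$ for $|\operatorname{Im}u|<\tau$. Hence there is a holomorphic function $H_j$ on $\operatorname{Re}\zeta>\alpha/2$ with $H_j(\Theta(u))=\cos ju$ and $|H_j|\le e^{j\tau}$.

On the line $\operatorname{Re}\zeta=v>\alpha/2$, the squared $L^2$ norm of $\zeta^{-s}H_j(\zeta)$ is at most $ce^{2j\tau}v^{1-2s}$. By the Paley–Wiener theorem for a half-plane, this function is the Laplace transform of a function $\tilde g_j$ on $(0,\infty)$, and
$$\int_0^\infty|\tilde g_j(y)|^2e^{-2vy}dy\le ce^{2j\tau}v^{1-2s}.$$
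If $s=1$, let $v\downarrow\alpha/2$. If $s>1$, multiply by $(v-\alpha/2)^{s-2}$ and integrate over $v>\alpha/2$. In both cases,
$$\int_0^\infty|\tilde g_j(y)|^2y^{1-s}e^{-\alpha y}dy\le ce^{2j\tau}.$$
The statistic $g_j(y)=\Gamma(s)y^{1-s}\operatorname{Re}\tilde g_j(y)$ has mean $H_j(\theta(x))$ and second moment at most $ce^{2j\tau}$. This proves (i). ∎

## APPENDIX D. EVALUATION OF THE MODULUS

**Lemma 5.** For a power loss, $\kappa<\infty$. If $\kappa=0$, then $p$ is an even integer and $\psi_+=\psi_-$.

*Proof.* Let $\chi$ be a real even Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals one near zero. Convolution with $\chi$ reproduces polynomials.

For $|x|\ge1$, expand $\psi(x-u)$ about $u=0$ to degree $\lceil p\rceil-1$. The remainder is $O(|u|^{\lceil p\rceil})$ when $|u|\le|x|/2$, and $O(|u|^p)$ otherwise, uniformly in $x$. It follows that $\psi-\psi*\chi$ is bounded. For a family $(\lambda_l,\mu_l)$ admissible in (11), the convolution $\mu_l*\chi$ does not depend on $l$. Neither, therefore, does $\int(\psi*\chi)(x-t)\mu_l(dx)$. Hence $\kappa\le2\|\psi-\psi*\chi\|_\infty$.

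Suppose that $\kappa=0$. Let $\mu$ have density proportional to $(1+x^2)^{-p-1}$, and let $t_0$ attain $U(\mu)$. Let $g$ be any real Schwartz function whose Fourier transform vanishes on $[-1,1]$. For small $e>0$, the measures $\mu\pm e\,g(x)dx$, with equal weights, form an admissible family with mixture $\mu$. Its gap is zero, so $t_0$ minimizes the risk under both members.

These risks are differentiable in $t$, as one sees by translating the densities. Therefore $\int\psi(x)g'(x+t_0)dx=0$ for all such $g$. The Fourier transform of the tempered distribution $\psi$ is thus supported in $[-1,1]$, and $\psi$ extends to an entire function. This forces $p$ to be an integer and $\psi(x)=\psi_+x^p$ on all of $\mathbb R$. Since $\psi\ge0$, the claim follows. ∎

The next lemma turns approximate agreement of Fourier transforms into the exact agreement required in (11).

**Lemma 6.** Fix $\eta>0$ and let $\Omega\ge1$. Let $(\lambda_l,\mu_l)$ be a family of positive measures on $[a,b]$, each of mass at most $w$. Suppose that $|\hat\mu_l(\xi)-\hat\mu_1(\xi)|\le\delta$ for $|\xi|\le(1+\eta)\Omega$. For a power loss,
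$$G_U\le\kappa\,\Omega^{-p}\|\mu_1\|+c\,\Omega^{p+2}\sqrt{\delta w}.\tag{18}$$
For a loss that is uniformly Lipschitz in its first argument,
$$G_U\le c\,(w/\Omega+\Omega\delta).\tag{19}$$
The constants depend only on the loss, on $[a,b]$ and on $\eta$.

*Proof.* Take a real even Schwartz function $\chi$ whose transform equals one on $[-1,1]$ and vanishes outside $[-1-\eta,1+\eta]$. Let $\nu_l$ be the image of $\mu_l$ under $x\mapsto\Omega x$. For a power loss, this dilation multiplies the gap by $\Omega^p$.

Put $e_l=(\nu_l-\nu_1)*\chi$. Fourier inversion gives $|e_l|\le c\delta$. The decay of $\chi$ gives $|e_l(x)|\le cw\Omega^{2p+4}(1+|x|)^{-2p-4}$. Taking the geometric mean yields a bound that is independent of $l$:
$$|e_l(x)|\le\bar e(x):=c\,\Omega^{p+2}\sqrt{\delta w}\,(1+|x|)^{-p-2}.$$

The measures $\nu_l'=\nu_l+(\bar e-e_l)dx$ dominate the $\nu_l$ and have finite $p$-th moments. Their Fourier transforms coincide on $[-1,1]$, and their common mass is $\|\mu_1\|+\int\bar e$. Their gap is therefore at most $\kappa(\|\mu_1\|+\int\bar e)$.

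By monotonicity, $U(\bar\nu)\le U(\bar\nu')$. Using the optimal action for $\nu_l$, which has size $O(\Omega)$, we also get
$$U(\nu_l')\le U(\nu_l)+c\int(|x|+\Omega)^p\,\bar e(x)\,dx\le U(\nu_l)+c\,\Omega^{2p+2}\sqrt{\delta w}.$$
Combining these bounds and dividing by $\Omega^p$ proves (18).

For (19), extend each $\Lambda(\cdot,t)$ to a function supported in $[a-1,b+1]$, with a uniform Lipschitz constant. Convolution with $\Omega\chi(\Omega\,\cdot)$ changes it by $O(1/\Omega)$. The convolved function has a uniformly bounded Fourier transform supported in $|\xi|\le(1+\eta)\Omega$. Hence
$$\sup_t\Big|\int\Lambda(x,t)(\mu_l-\mu_1)(dx)\Big|\le c(w/\Omega+\Omega\delta),$$
and the gap is at most twice this bound. ∎

**Lemma 7.** For the channels of Section V and a power loss,
$$\rho(\varepsilon)=(\kappa+o(1))\big(S/m(\varepsilon)\big)^p\qquad(\varepsilon\to0).$$
For each $\kappa'<\kappa$, the lower bound $\kappa'(S/m(\varepsilon))^p$ is achieved, for all small $\varepsilon$, by families whose size does not depend on $\varepsilon$. For the Lipschitz and polynomial losses of Theorem 2(c), $\rho(\varepsilon)$ is $O(1/m(\varepsilon))$ and $O(\varepsilon^c)$, respectively.

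*Proof.* Fix $0<\eta<1/3$. We use the facts that $\Phi(tm)\sim t\Phi(m)$ for fixed $t>0$, and that $m(\varepsilon)=O(\log(1/\varepsilon))$.

*Upper bounds.* Put $m=(1-\eta)m(\varepsilon)$, and let $(\lambda_l,F_l)$ be admissible for $\rho(\varepsilon)$. Lift $F_l-F_1$ through $\varphi$ to an even signed measure on the circle. Its $j$-th Fourier moment is $\int g_{|j|}(f_{F_l}-f_{F_1})$. By Cauchy–Schwarz, the modulus of this moment is at most
$$d_j=2\min\{1,\varepsilon V_{|j|}^{1/2}\}.\tag{20}$$
By Lemma 4(i), $d_j\le\varepsilon^{\eta+o(1)}\le e^{-cm}$ for $|j|\le m$.

Define $\Omega$ by $(1+\eta)\Omega S=(1-3\eta)m$. For a sufficiently small fixed $t_0>0$, we have $|\operatorname{Im}\varphi(u)|\le(1+\eta)St_0$ on the lines $|\operatorname{Im}u|=t_0$. A contour shift then shows that, for all $|\xi|\le(1+\eta)\Omega$, the $j$-th Fourier coefficient of $e^{\mathrm i\xi\varphi(u)}$ is bounded by
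$$A_j=\min\big\{1,\ e^{t_0((1-2\eta)m-|j|)}\big\}.$$
Thus $\sum_jA_j=O(m)$ and $\sum_{|j|>(1-\eta)m}A_j\le e^{-cm}$. Multiplying Fourier series gives, for the same $\xi$ and every $l$,
$$\Big|\int e^{\mathrm i\xi x}f(y|x)(F_l-F_1)(dx)\Big|\le\delta(y):=\sum_{j,j'}A_j\,|Q_{j'}(y)|\,d_{j+j'}.$$
In each term, either $|j+j'|\le m$, or $|j|>(1-\eta)m$, or $|j'|>\eta m$. The preceding bounds and Lemma 4(ii) therefore give $\int\delta(y)dy\le e^{-cm}$.

Apply (18) to the measures $f(y|\cdot)F_l$, with $w=Mq(y)$, and integrate over $y$. By Cauchy–Schwarz,
$$G_B\le\kappa\Omega^{-p}+O(\Omega^{p+2}e^{-cm}),$$
uniformly over admissible families. Letting $\varepsilon\to0$ and then $\eta\to0$ proves the upper bound for power losses. Using (19) instead proves the bound for Lipschitz losses.

For a polynomial loss, consider the finitely many functions $\varphi(u)^if(y|\varphi(u))$ with $i$ at most the degree. The contour shifts of Lemma 4 show that their Fourier coefficients have $L^1$ norm $O(e^{-c_1\Phi(|j|)})$ for some $c_1\in(0,1)$, where $\Phi(0)=0$. In the gamma case one uses a strip narrow enough for $\varphi$ to be holomorphic. By (20), $d_j\le2(\varepsilon V_{|j|}^{1/2})^{c_1/2}$. Hence
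$$G_B\le2\int\max_l\sup_t\Big|\int\Lambda(x,t)f(y|x)(F_l-F_1)(dx)\Big|\,dy\le c\sum_je^{-c_1\Phi(|j|)}d_j=O(\varepsilon^{c_1/2}).$$

*Lower bound.* Fix a family $(\lambda_l,\mu_l)$ admissible in (11), and now put $m=(1+\eta)m(\varepsilon)$. Since $\varphi$ is even, there is a $u_0$ with $\varphi'(u_0)=S$. The point $x_0=\varphi(u_0)$ lies in $(a,b)$. Let $F_l$ be the distribution of $\varphi(u_0+W_l/m)$, where $W_l\sim\mu_l$. Then
$$f_{F_l}=\sum_jQ_j\,e^{\mathrm iju_0}\,Ee^{\mathrm ijW_l/m}.$$
The terms with $|j|\le m$ do not depend on $l$. By Lemma 4(ii),
$$\|(f_{F_l}-f_{F_{l'}})/q\|_q\le\varepsilon^{1+\eta+o(1)}.$$
The inputs $(1-\varepsilon^\eta)F_l+\varepsilon^\eta F_0$ therefore have outputs within Hellinger distance $\varepsilon^{1+\eta/2+o(1)}\le\varepsilon$ of each other. This mixing changes the gap by $O(\varepsilon^\eta)=o(m^{-p})$. It remains to evaluate the gap of $(\lambda_l,F_l)$.

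Put $\varphi_m(w)=(m/S)(\varphi(u_0+w/m)-x_0)$. Then $\varphi_m(w)\to w$ and $|\varphi_m(w)|\le|w|$. Use the constant rule $x_0+St_l/m$, where $t_l$ attains $U(\mu_l)$. Dominated convergence gives
$$\limsup_{m\to\infty}\,(m/S)^pB(F_l)\le U(\mu_l).\tag{21}$$
For the mixture,
$$(m/S)^pB(\bar F)=\int\inf_{t\in\mathbb R}\int\psi(\varphi_m(w)-t)\,f\big(y\,|\,\varphi(u_0+w/m)\big)\,\bar\mu(dw)\,dy.$$
For fixed $y$, every sequence of minimizers has a subsequence converging in $[-\infty,\infty]$. Fatou's lemma along such subsequences shows that the lower limit of the infimum is at least $f(y|x_0)U(\bar\mu)$. Fatou's lemma in $y$ then gives
$$\liminf_{m\to\infty}\,(m/S)^pB(\bar F)\ge U(\bar\mu).\tag{22}$$

By (21) and (22), the lower limit of $(m/S)^pG_B$ is at least the gap of $(\lambda_l,\mu_l)$. Choose that gap close to $\kappa$, and choose $\eta$ small. The construction preserves the size of the family, so both assertions about the lower bound follow. ∎

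## APPENDIX E. PROOF OF THEOREM 2

Lemma 5 gives the assertions about $\kappa$. Lemmas 4(iii) and 7 give
$$\rho(n^{-\vartheta/2})=(\kappa+o(1))(r_n/\vartheta)^p.$$
Insert $\vartheta=1+2\eta$ and $\vartheta=1-\gamma C-6\eta$ in (8). Since $n^{-c}=o(r_n^p)$, letting $\eta\to0$ proves (12) and the bounds on $R_{n,k_n}$ in (b). Part (c) follows from Theorem 1, Lemma 7 and the Borel–Cantelli lemma.

*Almost sure upper bound.* For each integer $i\ge1$, the denoiser of Section III with a sufficiently small $\eta$ satisfies
$$\sup_{x^n}\Pr\Big\{L-D_{k_n}>\big(\kappa(1-\gamma C)^{-p}+1/i\big)r_n^p\Big\}\le n^{-2}$$
for all $n\ge N_i$. Take the $N_i$ strictly increasing, and use the $i$-th denoiser when $N_i\le n<N_{i+1}$. The Borel–Cantelli lemma gives (13) and its counterpart in (b). For $p\ge1$ the loss is convex, so these denoisers can be taken deterministic.

*Almost sure lower bound.* Fix a sequence of denoisers. By Lemma 7, for each $i$ there are $\eta_i>0$ and families $\mathcal F_{i,n}$ of a fixed size $M_i$ such that, for large $n$, $\mathcal F_{i,n}$ is admissible for $\rho(n^{-1/2-\eta_i})$ and has gap at least $(\kappa-1/i)r_n^p$.

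Let $i(1),i(2),\dots$ take every positive integer value infinitely often. Choose $0=n_0<n_1<\cdots$, with $n_t\ge n_{t-1}^2$ and with $n_t$ sufficiently large in terms of $i(t)$. Construct a random signal as follows. Independently for each $t$, choose a member of $\mathcal F_{i(t),\,n_t-n_{t-1}}$ uniformly at random, and fill positions $n_{t-1}+1,\dots,n_t$ with i.i.d. draws from it.

Condition on all the denoisers' randomization and on the clean and noisy symbols in the earlier blocks. The $n_t$-block denoiser then acts as a denoiser of block $t$. Passing from this block to the whole prefix changes $L-D_{k_{n_t}}$ by $O(n_t^{-1/2})$. By Lemma 3(ii), the event
$$L-D_{k_{n_t}}(X^{n_t})\ge\big(\kappa-2/i(t)\big)r_{n_t}^p$$
has conditional probability at least $1/(2M_{i(t)})$.

By Lévy's conditional Borel–Cantelli lemma, for every $i$ this event almost surely occurs for infinitely many $t$ with $i(t)=i$. The upper limit in (13) is therefore at least $\kappa$ almost surely for the random signal. By Fubini's theorem, the same holds for some deterministic $\mathbf x$. ∎
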